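\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}^{d-1}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\BVW}{\operatorname{BV}_W(\Omega)}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\ared}{\operatorname{ared}}
\newcommand{\sd}{\mathbin{\vartriangle}}
\newcommand{\mres}{\mathbin{\llcorner}}
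\newcommand{\dd}{\,\mathrm{d}}

\title{Patch Sweeps in Arbitrary Order for Integer Optimal Control with Total Variation Regularization: Convergence and Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trust-region methods for integer optimal control with total variation regularization become tractable when their subproblems are restricted to overlapping patches. The known convergence theorems require a greedy or a random choice of the patch, and they assert that accumulation points are stationary.

We prove that the patches may be swept in any order, in particular cyclically, once a quadratic term is added to the acceptance test. An example shows that this term cannot be dropped. For regular data in dimension $d\le7$, we show that every sweep realizes a fixed fraction of the decrease of a proximal step on the whole domain, up to a geometrically decaying error. This yields an $O(\varepsilon^{-2})$ bound on the number of sweeps. It also yields convergence of the entire sequence of iterates, with a rate, for two classes of analytic objectives, and linear convergence if one accumulation point is nondegenerate. The main tool is a gluing construction for sets of finite perimeter whose error is of second order.
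\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, $\alpha>0$, and $W=\{w_1<\dots<w_M\}\subset\mathbb Z$. This article is concerned with the problem
\begin{equation}\label{eq:p}
\min_{w\in L^1(\Omega)}\ J(w)\coloneqq F(w)+\alpha\TV(w)\quad\text{s.t.}\quad w(x)\in W\text{ for a.e.\ }x\in\Omega, \tag{P}
\end{equation}
in which $F$ typically involves the solution operator of a PDE. Leyffer and Manns \cite{LM} for $d=1$, and Manns and Schiemann \cite{MS} for $d\ge2$, analyze a trust-region method that linearizes $F$ and keeps the total variation and the integrality constraint in the subproblems.

These subproblems are expensive for $d\ge2$. Baraldi and Manns \cite{BM} therefore restrict them to the patches of an open cover of $\Omega$. Their algorithm computes trial steps on all patches at the same iterate and applies the best one first. Their main result \cite[Theorem 5.8]{BM} is that weak-$^*$ accumulation points are stationary wherever $\nabla F$ is a continuous function. They justify the greedy choice by Powell's example \cite{Powell} of a cycling coordinate search. Baraldi, Manns, M\"osezahl, and Severitt \cite[Theorem 6.8]{BMMS} have since replaced it by a random choice and obtained stationarity almost surely. To our knowledge, these are the strongest convergence theorems for patch methods for \eqref{eq:p}. They do not cover a fixed order of the patches, and they give neither convergence of the iterates nor a rate.

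Rates for successive subspace corrections in convex optimization rest on a stable decomposition of a global step into local ones \cite{TX}. Rates for nonconvex block methods use separability of the nonsmooth term \cite{BST}. Neither is at hand for \eqref{eq:p}, and for real-valued controls, primal decomposition methods with a total variation term can even stall \cite{LN}. The difficulty is a mismatch of orders. Joining two controls along a hypersurface creates a jump whose cost is proportional to their $L^1$-distance, while a step is only guaranteed to gain the square of its length.

\subsection{Contribution}
We analyze a method that visits the patches one after another in an arbitrary order, which may change from sweep to sweep. A step $s$ is accepted if $\ared\ge\sigma\pred+\gamma\|s\|_{L^1}^2$. The test in \cite{BM} corresponds to $\gamma=0$. We prove the following.
\begin{enumerate}
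\item Under the hypotheses of \cite{BM}, in every dimension and for every order, all accumulation points are strict and stationary in the sense of \cite{BM}. They also satisfy a stronger optimality condition, which does not require continuity of $\nabla F(\bar w)$ (Theorem~\ref{thm:global}). For $\gamma=0$, the cyclic order can produce a sequence without any stationary accumulation point (Proposition~\ref{prp:example}).
\item For regular data and $d\le7$, the iterates satisfy
\[
J(w^n)-\min_{v\text{ feasible}}\big\{J(v)+K\|v-w^n\|_{L^1}^2\big\}\le K\big(J(w^n)-J(w^{n+1})+4^{-n}\big)
\]
with a constant $K$ (Theorem~\ref{thm:global}). The competitors $v$ are not confined to a patch. This estimate is new for the greedy algorithm of \cite{BM} too (Corollary~\ref{cor:greedy}).
\item In the same setting, the entire sequence converges strictly in $\operatorname{BV}(\Omega)$. The rate is linear if one accumulation point is nondegenerate. For two classes of analytic objectives, one of which is tracking for the Poisson equation, nondegeneracy is not needed and the rate is at least algebraic (Theorem~\ref{thm:rates}).
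\end{enumerate}
We are not aware of an earlier result like the third one, even without decomposition. The second and third results require a smooth domain or a planar rectangle, and their constants are not explicit. As in \cite{BM}, the analysis is in function space with exact subproblem solutions.

Several ingredients are known. Acceptance tests with the squared step length are used for block methods in \cite{GS}. Averaging over cuts is De Giorgi's slicing argument. Replacing a set by a penalized minimizer in order to gain regularity is the selection principle of \cite{CL,AFM}. We calibrate graphs in the spirit of \cite{ABD} and measure the error by a relative entropy as in \cite{FHLS}. The passage from a gradient inequality to convergence follows \cite{Loj,Simon,AMA}. The new element is the localization estimate in Theorem~\ref{thm:second}, together with the gluing and telescoping argument that proves it.

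\subsection{Structure of the remainder}
Section~\ref{sec:notation} fixes notation and assumptions. Section~\ref{sec:local} relates patchwise residuals to optimality on $\Omega$, independently of any algorithm. The algorithm is stated in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:example} contains the counterexample, and the appendix contains two auxiliary constructions.

\section{Notation}\label{sec:notation}
We write $\|\cdot\|$ for the norm of $L^1(\Omega)$ and $(\cdot,\cdot)$ for its pairing with $L^\infty(\Omega)$. For $E\subset\Omega$, the symbols $|E|$, $P(E)$, $\partial^*E$, and $\nu_E$ denote the volume, the perimeter in $\Omega$, the reduced boundary in $\Omega$, and the outer normal. Inclusions of sets hold up to null sets. The $W$-valued functions of bounded variation form the set $\BVW$. Strict convergence means convergence in $L^1(\Omega)$ together with convergence of $\TV$. We put $\omega\coloneqq w_M-w_1$ and $\calU\coloneqq\{u\in L^1(\Omega)\mid w_1\le u\le w_M\}$.

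The following hypotheses are those of \cite{BM}. They are in force throughout.
\begin{assumption}\label{ass:basic}
The function $F:L^1(\Omega)\to\R$ is bounded below and continuously Fr\'echet differentiable, and $\|\nabla F(u)-\nabla F(v)\|_{L^\infty}\le L\|u-v\|$ for $u,v\in\calU$. The set of patches $\calD$ is a finite family of Lipschitz domains whose union is $\Omega$.
\end{assumption}
Consequently, $\Gamma\coloneqq\sup_{u\in\calU}\|\nabla F(u)\|_{L^\infty}$ is finite, and
\begin{equation}\label{eq:taylor}
|F(v)-F(u)-(\nabla F(u),v-u)|\le\tfrac L2\|v-u\|^2\qquad(u,v\in\calU).
\end{equation}
The quantitative results need more regularity.
\begin{assumption}\label{ass:reg}~
\begin{enumerate}[label=(\alph*)]
\item Either $d\le7$ and $\Omega=\{\varrho<0\}$, where $\varrho$ is smooth near $\bar\Omega$ and $\nabla\varrho\ne0$ on $\partial\Omega$, or $d=2$ and $\Omega$ is a rectangle.
\item There are Lipschitz functions $\theta_D:\bar\Omega\to[0,1]$, $D\in\calD$, with $\theta_D=0$ on $\Omega\setminus D$ and $\sum_D\theta_D=1$.
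\item The functions $\nabla F(u)$, $u\in\calU$, are Lipschitz on $\bar\Omega$ with a common constant.
\end{enumerate}
\end{assumption}
Condition (b) holds if, for some $r>0$, every set $\Omega\cap B_r(x)$ lies in a patch.

Let $w\in\BVW$ and $\nabla F(w)\in C(\bar\Omega)$. For $\phi\in C_c^\infty(\Omega,\R^d)$, the function $t\mapsto J(w\circ(\mathrm{id}+t\phi)^{-1})$ has a derivative at $t=0$ that is linear in $\phi$, and $\|w\circ(\mathrm{id}+t\phi)^{-1}-w\|=O(|t|)$; see \cite[Lemmas 3.3, 3.5, 3.8]{MS}. The point $w$ is \emph{stationary} in the sense of \cite{MS,BM} if this derivative vanishes for all $\phi$.

For $1\le i<M$, let $E_i(w)\coloneqq\{w>w_i\}$ and $a_i\coloneqq w_{i+1}-w_i\ge1$. For $g\in L^\infty(\Omega)$, let $\calE_g(E)\coloneqq\int_Eg\dd x+\alpha P(E)$. The layer cake and coarea formulas give $\|w-v\|=\sum_ia_i|E_i(w)\sd E_i(v)|$ and
\begin{equation}\label{eq:layers}
(g,w-v)+\alpha\TV(w)-\alpha\TV(v)=\sum_ia_i\big(\calE_g(E_i(w))-\calE_g(E_i(v))\big).
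\end{equation}
We use the submodularity $|D\chi_{A\cup B}|+|D\chi_{A\cap B}|\le|D\chi_A|+|D\chi_B|$ as an inequality of measures. A set $E$ is a \emph{$\Lambda$-minimizer} if $P(E)\le P(A)+\Lambda|A\sd E|$ for all $A\subset\Omega$. For fixed $\Lambda$, these sets form a compact class in $L^1(\Omega)$.

\section{Relation of Patch Residuals to Optimality for \texorpdfstring{\eqref{eq:p}}{(P)}}\label{sec:local}
In a sweep, different patches are examined at different points. The following definition records what a sweep reveals about its starting point. We fix $\lambda>0$, $T\ge|\calD|$, and $J_0\in\R$. Constants $C$ may depend on these numbers and on the problem data.

\begin{definition}\label{dfn:chain}
The \emph{gap} of $w\in\BVW$ on $D\in\calD$ is
\[
G_D(w)\coloneqq\sup\big\{J(w)-J(v)-\lambda\|v-w\|^2\,\big|\,v\in\BVW,\ v=w\text{ in }\Omega\setminus D\big\}\ge0.
\]
A \emph{chain} consists of $u_0,\dots,u_\ell\in\BVW$ and $D_1,\dots,D_\ell\in\calD$, $\ell\le T$, such that every patch occurs, $u_j=u_{j-1}$ in $\Omega\setminus D_j$, and $J(u_j)\le J(u_{j-1})\le J_0$. Its \emph{residual} $\rho\ge0$ is given by
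\[
\rho^2\coloneqq\sum_{j=1}^\ell G_{D_j}(u_{j-1})+\Big(\sum_{j=1}^\ell\|u_j-u_{j-1}\|\Big)^2.
\]
\end{definition}
Residuals are uniformly bounded, because $G_{D_j}(u_{j-1})\le J_0-\inf F$. This section has two results, a qualitative and a quantitative one.

\begin{theorem}\label{thm:first}
Consider a sequence of chains whose residuals tend to zero and whose starting points $u_0^n$ converge to $\bar w$ in $L^1(\Omega)$. Then $\bar w\in\BVW$, the convergence is strict, and
\begin{equation}\label{eq:patchopt}
J(\bar w)\le J(v)+\lambda\|v-\bar w\|^2
\end{equation}
for all $v\in\BVW$ such that $\{v\ne\bar w\}$ has positive distance from $\Omega\setminus D$ for some $D\in\calD$. If $\nabla F(\bar w)\in C(\bar\Omega)$, then $\bar w$ is stationary.
\end{theorem}

\begin{theorem}\label{thm:second}
Let Assumption~\ref{ass:reg} hold. There is $K>0$ such that every chain satisfies
\[
J(u_0)\le J(v)+K\big(\rho^2+\|v-u_0\|^2\big)\qquad\text{for all }v\in\BVW.
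\]
\end{theorem}

Condition \eqref{eq:patchopt} is strictly stronger than stationarity. For $F=0$ and $\Omega=(-1,1)^2$, the function $\chi_{\{x_1x_2>0\}}$ is stationary. It violates \eqref{eq:patchopt}, because cutting off a corner of size $r$ at the origin gains a multiple of $r$.

\subsubsection*{First-order gluing}
Let $\theta:\Omega\to[0,1]$ be locally Lipschitz with $\nabla\theta\in L^1$, and let $u,v\in\BVW$. Define $v_t$ as $v$ on $\{\theta>t\}$ and as $u$ elsewhere. For a.e.\ $t$, the set $\{\theta=t\}$ is $(|Du|+|Dv|)$-negligible, and $\Ha$-almost all of its points are Lebesgue points of $u$ and $v$. Thus \cite[Theorem 3.84]{AFP} gives
\begin{equation}\label{eq:cut}
|Dv_t|\le|Dv|\mres\{\theta>t\}+|Du|\mres\{\theta<t\}+|u-v|\,\Ha\mres\{\theta=t\}.
\end{equation}
By the coarea formula, there is therefore $t\in(0,1)$ with
\begin{equation}\label{eq:cutmean}
\TV(v_t)\le\int\theta\dd|Dv|+\int(1-\theta)\dd|Du|+\int|\nabla\theta||u-v|\dd x.
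\end{equation}

\begin{lemma}\label{lem:first}
There is a nondecreasing function $\varpi$ with $\varpi(t)\to0$ as $t\searrow0$ such that every chain and every $v\in\BVW$ satisfy
\[
\alpha\TV(u_0)-\alpha\TV(v)\le|\calD|\big(\rho^2+T\varpi(\rho+\|v-u_0\|)\big).
\]
Under Assumption~\ref{ass:reg}, we have $\varpi(t)\le Ct$.
\end{lemma}
\begin{proof}
Let $(\theta_D)_D$ be the partition of unity from Lemma~\ref{lem:pou}, or the one from Assumption~\ref{ass:reg} if that holds. Put
\[
\varpi(t)\coloneqq(\Gamma+\lambda\omega|\Omega|)t+\alpha\max_D\sup\Big\{\int|\nabla\theta_D||h|\dd x\,\Big|\,|h|\le\omega,\ \|h\|\le t\Big\}.
\]
This function has the stated properties, since $\nabla\theta_D$ is integrable, respectively bounded.

Let $\theta=\theta_D$, and suppose that $\theta(u-v)=0$ outside a patch $D'$. Then $v_t$ is admissible in $G_{D'}(u)$, and $\|v_t-u\|\le\|v-u\|$. Hence \eqref{eq:cutmean} implies
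\[
\alpha\int\theta\dd(|Du|-|Dv|)\le G_{D'}(u)+\varpi(\|u-v\|).
\]
Choose $j_D$ with $D_{j_D}=D$. The last inequality applies to the pairs $(u_{j-1},u_j)$ for $j<j_D$, with $D'=D_j$, and to the pair $(u_{j_D-1},v)$, with $D'=D$. The left-hand sides telescope, and we obtain
\[
\alpha\int\theta_D\dd(|Du_0|-|Dv|)\le\rho^2+T\varpi(\rho+\|v-u_0\|).
\]
Summation over $D$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Lower semicontinuity gives $\bar w\in\BVW$. Lemma~\ref{lem:first} with $v=\bar w$ then gives strict convergence.

Let $v$ and $D$ be as in the claim. Let $u^n$ be an element of the $n$-th chain that precedes a step on $D$. Then $u^n\to\bar w$, $G_D(u^n)\to0$, and $J(u^n)\le J(u_0^n)\to J(\bar w)$. So $u^n\to\bar w$ strictly, and $|Du^n|\to|D\bar w|$ against bounded continuous functions. Take a Lipschitz function $\theta$ with values in $[0,1]$ that vanishes on $\Omega\setminus D$ and equals one near the closure of $\{v\ne\bar w\}$. Let $v^n$ be the function from \eqref{eq:cutmean} for the pair $(u^n,v)$. Then $\|v^n-v\|\le\|u^n-\bar w\|$ and
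\[
\limsup_n\TV(v^n)\le\int\theta\dd|Dv|+\int(1-\theta)\dd|D\bar w|=\TV(v).
\]
Passing to the limit in $J(u^n)\le J(v^n)+\lambda\|v^n-u^n\|^2+G_D(u^n)$ proves \eqref{eq:patchopt}.

For $\phi\in C_c^\infty(D,\R^d)$, \eqref{eq:patchopt} yields $J(\bar w\circ(\mathrm{id}+t\phi)^{-1})\ge J(\bar w)-O(t^2)$, so the derivative at $t=0$ vanishes. Every $\phi\in C_c^\infty(\Omega,\R^d)$ is a finite sum of such fields.
\end{proof}

\subsubsection*{Reduction to level sets}
We prove Theorem~\ref{thm:second} one level set at a time. The next lemma turns a competitor for a single level set into a feasible control.

\begin{lemma}\label{lem:lift}
Let $w\in\BVW$, $g\in L^\infty(\Omega)$, $E=E_i(w)$, and $P(A)<\infty$. There is $v\in\BVW$ with $v=w$ outside $A\sd E$, so that $\|v-w\|\le\omega|A\sd E|$, and with
\[
\calE_g(E)-\calE_g(A)\le2\big((g,w-v)+\alpha\TV(w)-\alpha\TV(v)\big).
\]
\end{lemma}
\begin{proof}
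If the left-hand side is not positive, take $v=w$. Otherwise, submodularity shows that $A\cup E$ or $A\cap E$ achieves at least half of the decrease. The two cases are exchanged by passing to $-w$, $-g$, and complements, so we treat the first.

Let $B$ minimize $\calE_g$ among the sets between $E$ and $A\cup E$. Set $v\coloneqq\max\{w,w_{i+1}\}$ on $B$ and $v\coloneqq w$ elsewhere. Then $E_k(v)=E_k(w)$ for $k>i$, $E_i(v)=B$, and $E_k(v)=E_k(w)\cup B$ for $k<i$. In the last case $E\subset B\cap E_k(w)\subset B$, and so
\[
\calE_g(E_k(v))-\calE_g(E_k(w))\le\calE_g(B)-\calE_g(B\cap E_k(w))\le0.
\]
The claim follows from \eqref{eq:layers} and $a_i\ge1$.
\end{proof}

\begin{lemma}\label{lem:levels}
Let Assumption~\ref{ass:reg} hold. Given a chain and a level $i$, put $g\coloneqq\nabla F(u_0)$, $\calE\coloneqq\calE_g$, and $E^j\coloneqq E_i(u_j)$. Then
\begin{enumerate}[label=(\roman*)]
\item $\calE(E^0)\le\calE(A)+C(\rho+|A\sd E^0|)$ for all $A$;
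\item $\calE(E^{j-1})\le\calE(A)+C(\rho^2+|A\sd E^{j-1}|^2)$ if $A\sd E^{j-1}\subset D_j$;
\item $E^j\sd E^{j-1}\subset D_j$, $|E^j\sd E^0|\le\rho$, and $\calE(E^j)\le\calE(E^0)+C\rho^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Claim (i) follows from Lemmas~\ref{lem:first} and \ref{lem:lift}, since $\rho$ is bounded. We have $\|\nabla F(u_{j-1})-g\|_{L^\infty}\le L\rho$. By \eqref{eq:taylor}, the expression \eqref{eq:layers} for $w=u_{j-1}$ therefore differs from $J(u_{j-1})-J(v)$ by at most $C(\rho^2+\|v-u_{j-1}\|^2)$. Together with Lemma~\ref{lem:lift} and $G_{D_j}(u_{j-1})\le\rho^2$, this gives (ii).

The first two claims in (iii) are immediate. The numbers $\calE(E_k(u_{j-1}))-\calE(E_k(u_j))$, $1\le k<M$, are at most $C\rho^2$ by (ii). Their sum with the weights $a_k$ is at least $J(u_{j-1})-J(u_j)-C\rho^2\ge-C\rho^2$. Hence each of them is at least $-C\rho^2$, and we sum over $j$.
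\end{proof}

\subsubsection*{Graphs and calibrations}
We use the regularity theory of $\Lambda$-minimizers up to the boundary, which goes back to Gr\"uter and Jost \cite{GJ}, in the following form.

\begin{proposition}[Theorems 3.2 and 3.3 in \cite{JP}]\label{prp:reg}
Let Assumption~\ref{ass:reg}(a) hold, and let $\bar E$ be a $\Lambda$-minimizer. Then $\Sigma\coloneqq\overline{\Omega\cap\partial\bar E}$ is a compact, possibly empty, $C^{1,1/2}$-hypersurface with boundary $\Sigma\cap\partial\Omega$, and it meets $\partial\Omega$ orthogonally. If a sequence of $\Lambda'$-minimizers converges to $\bar E$ in $L^1(\Omega)$, then their relative boundaries converge to $\Sigma$ in $C^1$.
\end{proposition}
The reference treats smooth domains. For a rectangle, repeated even reflection produces a local $\Lambda$-minimizer in $\R^2$, because a competitor can be compared tile by tile. The interior theory \cite[Chapters 26, 28]{Maggi} then applies. By symmetry, the normal at a point on a side is parallel to that side, and $\Sigma$ contains no corner. For $d=1$, the jumps of a $\Lambda$-minimizer have distance at least $1/\Lambda$ from each other and from $\partial\Omega$. In that case $\Sigma$ is a finite set, and all gradients on $\Sigma$ below are absent.

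Let $\bar\nu$ be the outer normal of $\bar E$ on $\Sigma$. Lemma~\ref{lem:field} provides a smooth vector field $X$ that is tangent to $\partial\Omega$ and satisfies $X\cdot\bar\nu\ge\frac12$ on $\Sigma$. Let $Y_s$ be its flow. For small $\tau>0$, the map $\Psi(y,s)\coloneqq Y_s(y)$ is a $C^1$-diffeomorphism of $\Sigma\times(-\tau,\tau)$ onto a neighborhood $U$ of $\Sigma$ in $\bar\Omega$. We use $(y,s)$ as coordinates in $U$. For a Lipschitz function $\varphi$ on $\Sigma$ with $|\varphi|<\tau$, put
\[
\bar E_\varphi\coloneqq(\bar E\setminus U)\cup\{s<\varphi(y)\}.
\]
The sets of the sequence in Proposition~\ref{prp:reg} are eventually of the form $\bar E_\varphi$, with $\varphi\to0$ in $C^1(\Sigma)$.

For $p\in T_y\Sigma$, and with $X$ and $\bar\nu$ evaluated at $y$, define $Q(y,s)\coloneqq DY_s(y)$,
\begin{equation}\label{eq:N}
m\coloneqq(X\cdot\bar\nu)\det Q,\qquad
N(y,s,p)\coloneqq\operatorname{cof}Q\,\big((1+p\cdot X)\bar\nu-(X\cdot\bar\nu)p\big),\qquad f\coloneqq|N|.
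\end{equation}
Then $\mathrm dx=m\dd y\dd s$ in $U$. The set $\bar E_\varphi$ has outer normal $(N/f)(y,\varphi,\nabla\varphi)$ and perimeter $\int_\Sigma f(y,\varphi,\nabla\varphi)\dd y$. These functions are smooth in $(s,p)$, uniformly in $y$. The map $p\mapsto N$ is affine and injective, and $N\cdot QX=m>0$. Hence, for bounded $p$, the matrix $f_{pp}$ is uniformly positive definite and $p\mapsto N/f$ is bi-Lipschitz.

\begin{lemma}\label{lem:cal}
After decreasing $\tau$, there are $\delta,C>0$, which depend only on the chart, $\alpha$, and a bound for $\|g\|_{W^{1,\infty}}$, with the following property. Let $E^*=\bar E_{\varphi^*}$ with $\|\varphi^*\|_{C^1}\le\delta$, and suppose that
\[
\Big|\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}\calE_g(\bar E_{\varphi^*+t\psi})\Big|\le\varepsilon_*\|\psi\|_{L^1(\Sigma)}\qquad\text{for all }\psi\in C^1(\Sigma).
\]
Then there are $z\in C(\bar\Omega,\R^d)$ with $|z|\le1$ and $b\in L^\infty(\Omega)$ such that the nonnegative measures $e_E\coloneqq(1-z\cdot\nu_E)\Ha\mres\partial^*E$ have these properties.
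\begin{enumerate}[label=(\alph*)]
\item $P(E)=e_E(\Omega)+\int_Eb\dd x$ for every set $E$ of finite perimeter.
\item $|g+\alpha b|\le C(\varepsilon_*+\delta_*)$, where $\delta_*\coloneqq|s-\varphi^*(y)|$ in $U$ and $\delta_*\coloneqq1$ elsewhere.
\item If $\|\varphi\|_{W^{1,\infty}}\le\delta$ and $\psi=\varphi-\varphi^*$, then the density of $e_{\bar E_\varphi}$ with respect to $\mathrm dy$ lies between $C^{-1}|\nabla\psi|^2-C\psi^2$ and $C(|\nabla\psi|^2+\psi^2)$. In particular, $e_{E^*}=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We look for a unit vector field in $U$ of the form
\[
z_0=m^{-1}Q\big(\zeta'(y)+\zeta_d(y,s)X(y)\big),\qquad\zeta'(y)\in T_y\Sigma.
\]
The condition $z_0=\nu_{E^*}$ at $s=\varphi^*(y)$ determines $\zeta'(y)$ and $\zeta_d(y,\varphi^*(y))$. At this point, the derivative of $|z_0|^2$ with respect to $\zeta_d$ is $2/f$, which is bounded away from zero. For small $\tau$ and $\delta\le\tau/4$, the implicit function theorem thus solves $|z_0|=1$ for all $|s|<\tau$. The solution $\zeta_d$ is continuous, and its first two derivatives in $s$ are uniformly bounded. Let $\varsigma\in C_c^\infty((-\tau,\tau),[0,1])$ equal one on $[-\tau/2,\tau/2]$. We set $z\coloneqq\varsigma(s)z_0$ in $U$ and $z\coloneqq0$ elsewhere.

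The density in (c) is $\frac f2|N/f-z|^2$. On the graph of $\varphi$, the field $z$ differs from $(N/f)(y,\varphi^*,\nabla\varphi^*)$ by $O(|\psi|)$. So (c) follows from the bi-Lipschitz property.

By \eqref{eq:N}, we have $z_0\cdot N=\zeta_d-\zeta'\cdot p$. Hence (c) gives
\[
P(\bar E_\varphi)=\int_\Sigma\big(\zeta_d(y,\varphi)-\zeta'\cdot\nabla\varphi\big)\dd y+O(\|\varphi-\varphi^*\|_{H^1}^2),
\]
and the hypothesis becomes
\[
\Big|\int_\Sigma\big((\alpha\partial_s\zeta_d+gm)(y,\varphi^*)\,\psi-\alpha\zeta'\cdot\nabla\psi\big)\dd y\Big|\le\varepsilon_*\|\psi\|_{L^1(\Sigma)}.
\]
By duality, there is $b'\in L^\infty(\Sigma)$ with $-\int\zeta'\cdot\nabla\psi=\int b'\psi$ for all $\psi\in C^1(\Sigma)$, and $|\alpha(b'+\partial_s\zeta_d)+gm|\le\varepsilon_*$ at $s=\varphi^*(y)$. Define $b\coloneqq(\varsigma b'+\partial_s(\varsigma\zeta_d))/m$ in $U$ and $b\coloneqq0$ elsewhere. Where $|s|\le\tau/2$, claim (b) holds because $\alpha\partial_s\zeta_d+gm$ is Lipschitz in $s$. Elsewhere it holds because $\delta_*$ is bounded below and $|b|\le C(1+\varepsilon_*)$.

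Changing variables shows that $-\int z\cdot\nabla h\dd x=\int bh\dd x$ for all $h\in C^1(\bar\Omega)$. Since $z$ is continuous, strict approximation of $\chi_E$ gives $\int_{\partial^*E}z\cdot\nu_E\dd\Ha=\int_Eb\dd x$. This is (a).
\end{proof}

\subsubsection*{Second-order gluing}
We now repeat the telescoping argument of Lemma~\ref{lem:first}, with a localized energy from which the first-order terms have been removed.

\begin{proof}[Proof of Theorem~\ref{thm:second}]
By \eqref{eq:taylor} and \eqref{eq:layers}, it suffices to find $K$ such that, in the notation of Lemma~\ref{lem:levels},
\begin{equation}\label{eq:setclaim}
\calE(E^0)\le\calE(A)+K\big(\rho^2+|A\sd E^0|^2\big)
\end{equation}
holds for all chains, all levels, and all $A$. Suppose that for each $K\in\mathbb N$ there are a chain and a level that violate \eqref{eq:setclaim}. We suppress the dependence on $K$ in the notation. Constants $C$ are independent of $K$, and limits refer to $K\to\infty$.

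\textbf{A regular reference set.}
Let $E^*$ minimize $A\mapsto\calE(A)+K|A\sd E^0|^2$. Put $V\coloneqq|E^*\sd E^0|$ and $\calG\coloneqq\calE(E^0)-\calE(E^*)$. Then $\calG>K(\rho^2+V^2)$, while $\calG\le C(\rho+V)$ by Lemma~\ref{lem:levels}(i). Thus
\begin{equation}\label{eq:small}
K(\rho+V)^2\le2\calG,\qquad\rho+V\le C/K.
\end{equation}
The minimality of $E^*$ gives
\begin{equation}\label{eq:starmin}
\calE(E^*)\le\calE(A)+2KV|A\sd E^*|+K|A\sd E^*|^2.
\end{equation}
Hence $\calE(E^*)\le\calE(A)+C|A\sd E^*|$ if $|A\sd E^*|\le1/K$. For all other $A$, the same bound follows from $\calE(E^*)\le\calE(E^0)$, Lemma~\ref{lem:levels}(i), and \eqref{eq:small}. So the sets $E^*$ are $C$-minimizers, and a subsequence converges to a $C$-minimizer $\bar E$. We pass to this subsequence and fix a chart for $\bar E$.

By Proposition~\ref{prp:reg}, $E^*=\bar E_{\varphi^*}$ with $\varphi^*\to0$ in $C^1(\Sigma)$. By \eqref{eq:starmin}, Lemma~\ref{lem:cal} applies with $\varepsilon_*=CKV$. This number is bounded, so $\|b\|_{L^\infty}\le C$. We define the signed measures
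\[
\mu_E\coloneqq\alpha e_E+(\chi_E-\chi_{E^*})(g+\alpha b)\dd x.
\]
They depend locally on $E$, and they satisfy $\mu_{E^*}=0$ and $\mu_E(\Omega)=\calE(E)-\calE(E^*)$. Let $\mathcal F\coloneqq\{E^0,\dots,E^\ell,E^*\}$. By Lemma~\ref{lem:levels}(iii), every $E\in\mathcal F$ satisfies $|E\sd E^*|\le\rho+V$ and $\mu_E(\Omega)\le C\calG$.

\textbf{Approximation by graphs.}
Fix a large number $\Lambda$. From here on, the constants $C$ are also independent of $\Lambda$. For $E\in\mathcal F$, let $\hat E$ minimize $A\mapsto e_A(\Omega)+\Lambda|A\sd E|$. By Lemma~\ref{lem:cal}(a), such a set exists and is a $(\Lambda+C)$-minimizer. Write $e\coloneqq e_E(\Omega)$. Comparison with $E$ and with $E^*$ gives
\[
e_{\hat E}(\Omega)+\Lambda|\hat E\sd E|\le e,\qquad|\hat E\sd E|\le|E^*\sd E|.
\]
Therefore $\hat E\to\bar E$, and $\hat E=\bar E_\varphi$ for large $K$, with $\varphi\to0$ in $C^1(\Sigma)$.

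The function $\psi\coloneqq\varphi-\varphi^*$ satisfies $\|\psi\|_{L^1}\le C(\rho+V)$. By Lemma~\ref{lem:cal}(c), it also satisfies $\|\nabla\psi\|_{L^2}^2\le Ce+C\|\psi\|_{L^2}^2$. Ehrling's inequality for $H^1(\Sigma)\subset L^2(\Sigma)\subset L^1(\Sigma)$ now yields
\[
\|\psi\|_{L^2}^2\le te+C_t(\rho+V)^2\qquad\text{for every }t>0.
\]
Since $E\sd E^*\subset(\hat E\sd E^*)\cup(\hat E\sd E)$, Lemma~\ref{lem:cal}(b) and \eqref{eq:small} give
\[
\int_{E\sd E^*}|g+\alpha b|\dd x\le C\calG+C\|\psi\|_{L^2}^2+Ce/\Lambda.
\]
Moreover, $\alpha e$ is at most $\mu_E(\Omega)$ plus this integral. For large $\Lambda$ and small $t$, we can absorb the terms containing $e$, and we obtain $e\le C\calG$. Because $t$ is arbitrary and $(\rho+V)^2=o(\calG)$, we conclude that
\begin{equation}\label{eq:apriori}
|\mu_E|(\Omega)\le C\calG,\qquad|\hat E\sd E|\le C\calG/\Lambda,\qquad\|\nabla\psi\|_{L^2}^2\le C\calG,\qquad\|\psi\|_{L^2}^2=o(\calG).
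\end{equation}

\textbf{Competitor construction.}
Fix $\eta\in(0,\frac16)$, on which the constants $C$ do not depend either. Let $\theta=\theta_D$ for a patch $D$, and let $E,E'\in\mathcal F$. We construct a set $A$ with $A\sd E\subset(E\sd E')\cap\{\theta>0\}$ and
\begin{equation}\label{eq:glue}
\mu_A(\Omega)\le\int(1-\theta)\dd\mu_E+\int\theta\dd\mu_{E'}+C(\eta+\Lambda^{-1})\calG+o(\calG).
\end{equation}
Let $\hat E'$, $\varphi'$, and $\psi'$ be associated with $E'$ as in the previous step. For $t\in(0,1-3\eta)$, define
\[
Z_t\coloneqq\{t\le\theta\le t+3\eta\},\qquad\pi_t(y)\coloneqq\min\{1,(\theta(y)-t-\eta)_+/\eta\},\qquad H_t\coloneqq\bar E_{(1-\pi_t)\varphi+\pi_t\varphi'}.
\]
The height functions of the sets $H_t$ tend to zero in $W^{1,\infty}(\Sigma)$, uniformly in $t$. For large $K$, the function $\theta$ varies by less than $\eta/2$ along each flow line from $y\in\Sigma$ to the graphs of $\varphi$ and $\varphi'$. Hence $H_t=\hat E$ in $\{\theta<t+\eta/2\}$ and $H_t=\hat E'$ in $\{\theta>t+5\eta/2\}$. Furthermore, Lemma~\ref{lem:cal}(c) gives
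\[
e_{H_t}(Z_t)\le C\int_{\Sigma\cap\{t-\eta\le\theta\le t+4\eta\}}\big(|\nabla\psi|^2+|\nabla\psi'|^2\big)\dd y+C\eta^{-2}\big(\|\psi\|_{L^2}^2+\|\psi'\|_{L^2}^2\big).
\]
Let $S_t$ be the set that equals $E$ in $\{\theta<t\}$, $H_t$ in $Z_t$, and $E'$ in $\{\theta>t+3\eta\}$. By \eqref{eq:cut}, for a.e.\ $t$,
\[
e_{S_t}(Z_t)\le e_{H_t}(Z_t)+2\Ha\big(\{\theta=t\}\cap(E\sd\hat E)\big)+2\Ha\big(\{\theta=t+3\eta\}\cap(E'\sd\hat E')\big).
\]
Each $y\in\Sigma$ lies in the domain of the integral above only for $t$ in an interval of length $5\eta$. With the coarea formula and \eqref{eq:apriori}, we see that the mean of $e_{S_t}(Z_t)$ over $t$ is at most $C(\eta+\Lambda^{-1})\calG+o(\calG)$.

The set $S_t$ may differ from $E$ outside $E\sd E'$. We correct this by setting
\[
A_t\coloneqq(E\cap E')\cup\big(S_t\cap(E\cup E')\big).
\]
This set lies between $E\cap E'$ and $E\cup E'$, and it agrees with $S_t$ outside $Z_t$. The measures $e_B=|D\chi_B|+z\cdot D\chi_B$ are nonnegative and submodular in $B$. Therefore
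\[
e_{A_t}\le e_{E\cap E'}+e_{E\cup E'}+e_{S_t}\le e_E+e_{E'}+e_{S_t}.
\]
Also $A_t\sd E^*\subset(E\sd E^*)\cup(E'\sd E^*)$, and the two parts of $\mu_E$ are mutually singular, as are those of $\mu_{E'}$. It follows that
\[
\mu_{A_t}(\Omega)\le\mu_E(\{\theta<t\})+\mu_{E'}(\{\theta>t+3\eta\})+(|\mu_E|+|\mu_{E'}|)(Z_t)+\alpha e_{S_t}(Z_t).
\]
The means over $t$ of the indicator functions of $\{\theta<t\}$, $\{\theta>t+3\eta\}$, and $Z_t$ differ from $1-\theta$, $\theta$, and $0$ by at most $C\eta$. In view of \eqref{eq:apriori}, some $A=A_t$ satisfies \eqref{eq:glue}.

\textbf{Telescoping.}
Choose $j_D$ with $D_{j_D}=D$. We apply the construction to $(E,E')=(E^{j-1},E^j)$ for $j<j_D$, and to $(E,E')=(E^{j-1},E^*)$ for $j=j_D$. In each case, $A\sd E^{j-1}\subset D_j$ and $|A\sd E^{j-1}|\le2(\rho+V)$. Lemma~\ref{lem:levels}(ii) and \eqref{eq:small} give $\mu_E(\Omega)\le\mu_A(\Omega)+o(\calG)$. So \eqref{eq:glue} implies
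\[
\int\theta_D\dd(\mu_E-\mu_{E'})\le C(\eta+\Lambda^{-1})\calG+o(\calG).
\]
We sum over $j\le j_D$, use $\mu_{E^*}=0$, and sum over $D$. The result is
\[
\calG=\mu_{E^0}(\Omega)\le CT|\calD|(\eta+\Lambda^{-1})\calG+o(\calG).
\]
For small $\eta$ and large $\Lambda$, this contradicts $\calG>0$.
\end{proof}

\section{Trust-region Sweep Algorithm}\label{sec:alg}
We use the subproblem of \cite{BM},
\begin{equation}\label{eq:trp}
\min_{v\in\BVW}\ (\nabla F(u),v-u)+\alpha\TV(v)-\alpha\TV(u)\quad\text{s.t.}\quad\|v-u\|\le\Delta,\quad v=u\text{ in }\Omega\setminus D. \tag{TRP}
\end{equation}
It has a minimizer $\tilde v$ by the direct method. The predicted reduction $\pred\ge0$ is the negative of its optimal value, and the actual reduction is $\ared\coloneqq J(u)-J(\tilde v)$.

Algorithm~\ref{alg:sweep} applies each accepted step at once and never compares patches. Sweep $n$ tries at most $n+1$ radii per step, so it cannot get stuck on a patch on which the iterate is already optimal. The order in Line~\ref{ln:order} may be fixed, random, or chosen adaptively during the sweep.

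\begin{algorithm}[ht]
\caption{Sequential linear integer programming with patch sweeps}\label{alg:sweep}
\textbf{Input:} $w^0\in\BVW$, $\Delta_0>0$, $\sigma\in(0,1)$, $\gamma>0$, patches $\calD$, $T\ge|\calD|$.
\begin{algorithmic}[1]
\For{$n=0,1,2,\dots$}
\State $u_0\gets w^n$. Choose $D_1,\dots,D_\ell\in\calD$, $\ell\le T$, such that every patch occurs.\label{ln:order}
\For{$j=1,\dots,\ell$}
\State $u_j\gets u_{j-1}$.
\For{$k=0,\dots,n$}
\State $\tilde v\gets$ minimizer of \eqref{eq:trp} for $u=u_{j-1}$, $D=D_j$, $\Delta=\Delta_k\coloneqq2^{-k}\Delta_0$.
\State \textbf{if} $\pred=0$ \textbf{then break}
\State \textbf{if} $\ared\ge\sigma\pred+\gamma\|\tilde v-u_{j-1}\|^2$ \textbf{then} $u_j\gets\tilde v$ and \textbf{break}\label{ln:test}
\EndFor
\EndFor
\State $w^{n+1}\gets u_\ell$.
\EndFor
\end{algorithmic}
\end{algorithm}

From now on, the parameters of Section~\ref{sec:local} are
\[
J_0\coloneqq J(w^0),\qquad\lambda\coloneqq\max\Big\{4\kappa+\frac L2,\ \frac{J_0-\inf F}{\Delta_0^2}\Big\},\qquad\text{where }\kappa\coloneqq\frac{L/2+\gamma}{1-\sigma}.
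\]

\begin{lemma}\label{lem:gap}
Let $\gamma\ge0$, $J(u)\le J_0$, and $D\in\calD$. Let $\pred_k$ be the predicted reduction for the radius $\Delta_k$. If the test in Line~\ref{ln:test} fails for $\Delta_k$, then $\pred_k\le\kappa\Delta_k^2$. If it fails for all radii $\Delta_{k'}$ with $k'<k$, then $G_D(u)\le\pred_k$.
\end{lemma}
\begin{proof}
A failure and \eqref{eq:taylor} give $\pred_k-\frac L2\Delta_k^2<\sigma\pred_k+\gamma\Delta_k^2$, which proves the first claim. For the second, let $v$ be admissible in $G_D(u)$, and put $t\coloneqq\|v-u\|$. If $t>\Delta_0$, then $J(u)-J(v)\le J_0-\inf F\le\lambda t^2$. If $\Delta_{k'+1}<t\le\Delta_{k'}$ with $k'<k$, then $J(u)-J(v)\le\kappa\Delta_{k'}^2+\frac L2t^2\le\lambda t^2$. If $t\le\Delta_k$, then $J(u)-J(v)\le\pred_k+\lambda t^2$.
\end{proof}

\section{Convergence Analysis of Algorithm~\ref{alg:sweep}}\label{sec:conv}
We measure the progress of sweep $n$ by the number $r_n>0$ with
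\begin{equation}\label{eq:rn}
r_n^2\coloneqq J(w^n)-J(w^{n+1})+4^{-n}.\qquad\text{Then}\quad\sum_nr_n^2\le J(w^0)-\inf F+\tfrac43.
\end{equation}

\begin{theorem}\label{thm:global}
Let Assumption~\ref{ass:basic} hold, and let $\{w^n\}_n$ be produced by Algorithm~\ref{alg:sweep}.
\begin{enumerate}
\item The sequence has a weak-$^*$ accumulation point in $\operatorname{BV}(\Omega)$. Every such point $\bar w$ is feasible, is a strict accumulation point, and satisfies $J(w^n)\searrow J(\bar w)$ as well as \eqref{eq:patchopt}. It is stationary if $\nabla F(\bar w)\in C(\bar\Omega)$.
\item If Assumption~\ref{ass:reg} also holds, there is $K>0$, independent of the sweep orders, such that
\begin{equation}\label{eq:global}
J(w^n)\le J(v)+K\big(r_n^2+\|v-w^n\|^2\big)\qquad\text{for all }n\text{ and all }v\in\BVW.
\end{equation}
At most $O(\varepsilon^{-2})$ sweeps have $r_n>\varepsilon$. Every accumulation point satisfies $J(\bar w)\le J(v)+K\|v-\bar w\|^2$ for all $v\in\BVW$.
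\end{enumerate}
\end{theorem}
\begin{proof}
Each step of sweep $n$ ends with an acceptance, with $\pred=0$, or with a failed test at $k=n$. In all three cases, Lemma~\ref{lem:gap} gives
\[
\sigma G_{D_j}(u_{j-1})+\gamma\|u_j-u_{j-1}\|^2\le J(u_{j-1})-J(u_j)+\kappa\Delta_0^24^{-n}.
\]
So the sweep is a chain that starts at $w^n$, and its residual $\rho_n$ satisfies
\begin{equation}\label{eq:rho}
\|w^{n+1}-w^n\|\le\rho_n\le Cr_n\to0.
\end{equation}
The values $J(w^n)$ decrease, so $\{w^n\}_n$ is bounded in $\operatorname{BV}(\Omega)$. The claims now follow from Theorems~\ref{thm:first} and \ref{thm:second} and from \eqref{eq:rn}.
\end{proof}

In particular, the accumulation points minimize $J+K\|\cdot-\bar w\|^2$ over the entire feasible set, although the algorithm never sees more than one patch at a time. The same argument sharpens the main theorem of \cite{BM} for its own algorithm.

\begin{corollary}\label{cor:greedy}
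The conclusions of Theorem~\ref{thm:global} hold for the unmodified greedy algorithm of \cite{BM}, with $r_n^2=J(w^n)-J(w^{n+1})$. A finite sequence of iterates is extended by repeating its last element.
\end{corollary}
\begin{proof}
We use Lemma~\ref{lem:gap} with $\gamma=0$. That algorithm stops halving the radius on a patch when the trial step is acceptable, when $\pred=0$, or when an acceptable step is known whose actual reduction is at least $\pred+L\Delta$. It then realizes at least the best actual reduction among the acceptable steps. Hence $\sigma G_D(w^n)\le r_n^2$ for all $D$.

If the halving never ends on some patch, then $\pred_k\to0$ there. In that case no acceptable step is found on any patch, and all gaps vanish. They also vanish if the algorithm terminates. Thus the constant chain $u_j=w^n$ always has residual at most $Cr_n$, and Theorems~\ref{thm:first} and \ref{thm:second} apply.
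\end{proof}

We turn to convergence of the entire sequence. Let Assumption~\ref{ass:reg} hold, and let $\bar w$ be an accumulation point. By Theorem~\ref{thm:global}, \eqref{eq:taylor}, and Lemma~\ref{lem:lift}, its level sets $\bar E_i$ satisfy
\begin{equation}\label{eq:limitlevels}
\calE_{\nabla F(\bar w)}(\bar E_i)\le\calE_{\nabla F(\bar w)}(A)+C|A\sd\bar E_i|^2\qquad\text{for all }A.
\end{equation}
So they are $\Lambda$-minimizers, and we fix a chart for each of them. Let $\Sigma$ now denote the disjoint union of their relative boundaries $\Sigma_i$, and let $a\coloneqq a_i$ on $\Sigma_i$. For small $\varphi=(\varphi_i)_i\in C^1(\Sigma)$, define
\[
w_\varphi\coloneqq w_1+\sum_ia_i\chi_{(\bar E_i)_{\varphi_i}}\in\calU,\qquad\Phi(\varphi)\coloneqq F(w_\varphi)+\alpha\int_\Sigma a\,f(y,\varphi,\nabla\varphi)\dd y.
\]
If the perturbed sets are nested, then $w_\varphi$ is feasible and $\Phi(\varphi)=J(w_\varphi)$. With $\mathfrak g(\varphi)(y)\coloneqq\nabla F(w_\varphi)(\Psi(y,\varphi(y)))$, the derivative is
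\begin{equation}\label{eq:dPhi}
\Phi'(\varphi)\psi=\int_\Sigma a\big(\alpha f_p\cdot\nabla\psi+\alpha f_s\psi+\mathfrak g(\varphi)\,m\,\psi\big)\dd y,
\end{equation}
where $f_p$, $f_s$, and $m$ are evaluated along $\varphi$. We denote its norm in $H^1(\Sigma)^*$ by $\|\Phi'(\varphi)\|_*$. By \eqref{eq:limitlevels}, $\Phi'(0)=0$. Our assumptions on $\nabla F$ give
\begin{equation}\label{eq:glip}
|\mathfrak g(\varphi)-\mathfrak g(\tilde\varphi)|\le C|\varphi-\tilde\varphi|+C\|\varphi-\tilde\varphi\|_{L^1(\Sigma)}\qquad\text{on }\Sigma.
\end{equation}

\begin{definition}\label{dfn:cases}
The point $\bar w$ is \emph{nondegenerate} if $\nabla F(\bar w)\in C^1(\bar\Omega)$, if there is $k\in C(\bar\Omega\times\bar\Omega)$ with
\[
\Big\|\nabla F(u)-\nabla F(\bar w)-\int_\Omega k(\cdot,x)(u-\bar w)(x)\dd x\Big\|_{L^\infty}=o(\|u-\bar w\|)\qquad(u\in\calU),
\]
and if the linearization $\Phi''(0):H^1(\Sigma)\to H^1(\Sigma)^*$ of \eqref{eq:dPhi} is injective.

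The problem is \emph{analytic} if $\varrho$ is real analytic or $\Omega$ is a rectangle, and if one of the following holds.
\begin{enumerate}[label=(A\arabic*)]
\item $F(w)=h(\int_\Omega k(x)w(x)\dd x)$, where $k$ maps a neighborhood of $\bar\Omega$ analytically into a Hilbert space, on which $h$ is analytic and bounded below.
\item $M=2$, $d\le3$, and $F(w)=\frac12\|Sw-u_d\|_{L^2}^2$, where $S$ is the inverse of the Dirichlet Laplacian and $u_d$ is analytic near $\bar\Omega$.
\end{enumerate}
\end{definition}
A nondegenerate point need not be a local minimizer. Class (A1) contains least-squares deconvolution with a Gaussian kernel. Both classes satisfy our hypotheses on $F$. In (A1), this is because the integrals range over a compact set for $w\in\calU$. In (A2), it is because $S$ is bounded from $L^1$ to $L^2$, from $L^2$ to $L^\infty$, and from $L^\infty$ to $W^{1,\infty}$.

\begin{lemma}\label{lem:loj}
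Let $\bar w$ be nondegenerate, or let the problem be analytic. Then there are $\beta\in(0,\frac12]$ and $C>0$ such that
\[
|\Phi(\varphi)-\Phi(0)|^{1-\beta}\le C\|\Phi'(\varphi)\|_*
\]
for all $\varphi$ in a neighborhood of zero in $C^1(\Sigma)$. In the nondegenerate case, $\beta=\frac12$.
\end{lemma}
\begin{proof}
\textbf{The nondegenerate case.}
As $\|\varphi\|_{C^1}\to0$, we have, uniformly in $y$,
\[
\mathfrak g(\varphi)(y)=\mathfrak g(0)(y)+\big(\partial_X\nabla F(\bar w)\big)(y)\,\varphi(y)+\int_\Sigma k(y,y')\,a\,m(y',0)\varphi(y')\dd y'+o\big(|\varphi(y)|+\|\varphi\|_{L^1}\big).
\]
Together with a Taylor expansion of $f$ and $m$, this gives $\|\Phi'(\varphi)-\Phi''(0)\varphi\|_*=o(\|\varphi\|_{H^1})$. Since $f_{pp}$ is positive definite, $\Phi''(0)$ is a compact perturbation of a coercive operator. Being injective, it is an isomorphism. Therefore $\|\varphi\|_{H^1}\le C\|\Phi'(\varphi)\|_*$. Also $|\Phi(\varphi)-\Phi(0)|\le\int_0^1|\Phi'(t\varphi)\varphi|\dd t\le C\|\varphi\|_{H^1}^2$.

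\textbf{Analyticity of the coefficients.}
In the analytic case, the fields from Lemma~\ref{lem:field} and their flows are analytic. Put $\mathcal X\coloneqq C^{1,1/2}(\Sigma)$. By \eqref{eq:N}, $f$ and $m$ are analytic functions of $(y,s,p,\bar\nu(y))$. Since $C^{0,1/2}(\Sigma)$ is a Banach algebra, the coefficients $f_p$, $f_s$, and $m$ in \eqref{eq:dPhi} are analytic maps from a neighborhood of zero in $\mathcal X$ to $C^{0,1/2}$. We check that $\mathfrak g$ is analytic with values in $C(\Sigma)$.

In (A1), $\mathfrak g(\varphi)(y)$ is the inner product of $k(\Psi(y,\varphi(y)))$ with the gradient of $h$ at
\[
\int_\Omega k\,\bar w\dd x+\int_\Sigma a\int_0^{\varphi(y')}k(\Psi(y',s))\,m(y',s)\dd s\dd y'.
\]
Both factors are analytic in $\varphi$.

In (A2), define $\Theta_\varphi(x)\coloneqq Y_{\varsigma(s)\varphi(y)}(x)$ for $x=\Psi(y,s)$, with the cutoff $\varsigma$ from the proof of Lemma~\ref{lem:cal}, and $\Theta_\varphi(x)\coloneqq x$ outside $U$. This is a $C^1$-diffeomorphism of $\bar\Omega$ that depends analytically on $\varphi$, and $w_\varphi\circ\Theta_\varphi=\bar w$. Let $\iota\coloneqq\det D\Theta_\varphi$ and $B\coloneqq\iota\,D\Theta_\varphi^{-1}D\Theta_\varphi^{-\top}$, where the inverses are matrix inverses. The pullbacks $\tilde u$ of $Sw_\varphi$ and $\tilde g$ of $\nabla F(w_\varphi)$ solve the Dirichlet problems
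\[
-\operatorname{div}(B\nabla\tilde u)=\iota\,\bar w,\qquad-\operatorname{div}(B\nabla\tilde g)=\iota\,(\tilde u-u_d\circ\Theta_\varphi).
\]
The Laplacian is an isomorphism from $W_0^{1,4}(\Omega)$ to $W^{-1,4}(\Omega)$; for a rectangle, use odd reflection. So $\tilde g\in W_0^{1,4}(\Omega)\subset C(\bar\Omega)$ depends analytically on small $\varphi$, and $\mathfrak g(\varphi)=\tilde g|_\Sigma$.

\textbf{Reduction to finite dimensions.}
On a small ball in $C^1(\Sigma)$, the positivity of $f_{pp}$ and \eqref{eq:glip} give
\[
(\Phi'(\varphi)-\Phi'(\tilde\varphi))(\varphi-\tilde\varphi)\ge c\|\varphi-\tilde\varphi\|_{H^1}^2-C\|\varphi-\tilde\varphi\|_{L^2}^2.
\]
Take an orthonormal basis of $L^2(\Sigma)$ that consists of continuous functions. Let $\Pi\varphi$ be a large multiple of the vector of the first coefficients of $\varphi$. If sufficiently many are used, the compactness of $H^1\subset L^2$ shows that the functionals
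\[
\Phi_\xi(\varphi)\coloneqq\Phi(\varphi)+\tfrac12|\Pi\varphi-\xi|^2
\]
are strongly convex on that ball with respect to the $H^1$-norm, uniformly in $\xi$.

Let $\mathcal S:H^1(\Sigma)^*\to H^1(\Sigma)$ be the solution operator for the bilinear form $\int_\Sigma(a\alpha f_{pp}(y,0,0)\nabla\varphi\cdot\nabla\psi+\varphi\psi)\dd y$. We use the Schauder estimate for the conormal problem with $C^{0,1/2}$ coefficients on a $C^{1,1/2}$ domain \cite[Chapter 5]{Lieberman}, in local charts. It states that $\mathcal S$ maps the functionals $\psi\mapsto\int_\Sigma(h_0\psi+h_1\cdot\nabla\psi)\dd y$ with $h_0\in C$ and $h_1\in C^{0,1/2}$ boundedly into $\mathcal X$.

Thus $(\varphi,\xi)\mapsto\mathcal S\Phi_\xi'(\varphi)\in\mathcal X$ is analytic near $(0,0)$. Its derivative in $\varphi$ at $(0,0)$ is the identity plus an operator that is bounded from $C^1(\Sigma)$ to $\mathcal X$, by \eqref{eq:glip}, and hence compact on $\mathcal X$. The derivative is injective by strong convexity, so it is invertible. The implicit function theorem provides an analytic map $\xi\mapsto\varphi_\xi\in\mathcal X$ with $\varphi_0=0$ and $\Phi_\xi'(\varphi_\xi)=0$. The function $\Xi(\xi)\coloneqq\Phi_\xi(\varphi_\xi)$ has the gradient $\xi-\Pi\varphi_\xi$ and is therefore analytic. The inequality of \L ojasiewicz \cite{Loj} gives $\beta\in(0,\frac12]$ with $|\Xi(\xi)-\Phi(0)|^{1-\beta}\le C|\nabla\Xi(\xi)|$ near $\xi=0$.

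Now let $\varphi$ be small in $C^1(\Sigma)$, and put $\xi\coloneqq\Pi\varphi$. Then $\Phi_\xi(\varphi)=\Phi(\varphi)$ and $\Phi_\xi'(\varphi)=\Phi'(\varphi)$. Strong convexity yields $\|\varphi-\varphi_\xi\|_{H^1}\le C\|\Phi'(\varphi)\|_*$ and $0\le\Phi(\varphi)-\Xi(\xi)\le C\|\Phi'(\varphi)\|_*^2$. Finally, $|\nabla\Xi(\xi)|=|\Pi(\varphi-\varphi_\xi)|\le C\|\Phi'(\varphi)\|_*$. These estimates combine to the claim.
\end{proof}

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{ass:basic} and \ref{ass:reg} hold, and let $\{w^n\}_n$ be produced by Algorithm~\ref{alg:sweep} with any starting point and any sweep orders. Suppose that the problem is analytic or that some accumulation point is nondegenerate. Then $\sum_n\|w^{n+1}-w^n\|<\infty$, and the entire sequence converges strictly to a stationary point $\bar w$. With $\beta$ from Lemma~\ref{lem:loj}, one of the following holds.
\begin{enumerate}
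\item $\beta=\frac12$, and $J(w^n)-J(\bar w)+\|w^n-\bar w\|^2\le Cq^n$ for some $q<1$. This is the outcome in the nondegenerate case.
\item $\beta<\frac12$, $J(w^n)-J(\bar w)\le Cn^{-1/(1-2\beta)}$, and $\|w^n-\bar w\|\le Cn^{-\beta/(1-2\beta)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\bar w$ be an accumulation point to which Lemma~\ref{lem:loj} applies. It is stationary by Theorem~\ref{thm:global}.

\textbf{A regular point near each iterate.}
The iterates need not have regular interfaces, so we compare them with minimizers $v^n$ of $J+2K\|\cdot-w^n\|^2$ over $\BVW$. By \eqref{eq:global},
\[
2K\|v^n-w^n\|^2\le J(w^n)-J(v^n)\le Kr_n^2+K\|v^n-w^n\|^2.
\]
Hence $\|v^n-w^n\|\le r_n$ and $J(w^n)-J(v^n)\le2Kr_n^2$. The minimality of $v^n$ gives
\[
J(v^n)\le J(v)+4Kr_n\|v-v^n\|+2K\|v-v^n\|^2\qquad\text{for all }v\in\BVW.
\]
With $g=\nabla F(v^n)$, Lemma~\ref{lem:lift} and \eqref{eq:taylor} show that each level set $E$ of $v^n$ satisfies
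\begin{equation}\label{eq:proxlevels}
\calE_g(E)\le\calE_g(A)+Cr_n|A\sd E|+C|A\sd E|^2\qquad\text{for all }A.
\end{equation}
So these sets are $\Lambda$-minimizers with $\Lambda$ independent of $n$. By Proposition~\ref{prp:reg}, there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and $\|w^n-\bar w\|\le\delta$, then $E_i(v^n)=(\bar E_i)_{\varphi_i}$ for all $i$, with $\varphi$ in the neighborhood from Lemma~\ref{lem:loj}. For such $n$, we have $\Phi(\varphi)=J(v^n)$, and \eqref{eq:proxlevels} gives $\|\Phi'(\varphi)\|_*\le Cr_n$.

\textbf{Finite length.}
Put $q_n\coloneqq J(w^n)-J(\bar w)+\frac43\,4^{-n}$. Then $q_n\searrow0$ and $q_n-q_{n+1}=r_n^2$. For $n$ as above, Lemma~\ref{lem:loj} gives $q_n\le Cr_n^2+Cr_n^{1/(1-\beta)}$, and so
\begin{equation}\label{eq:kl}
q_n^{1-\beta}\le Cr_n.
\end{equation}
By \eqref{eq:rho} and the concavity of $t\mapsto t^\beta$,
\[
\|w^{n+1}-w^n\|\le Cr_n\le Cq_n^{\beta-1}(q_n-q_{n+1})\le C_1\big(q_n^\beta-q_{n+1}^\beta\big).
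\]
Choose $n_1\ge n_0$ with $\|w^{n_1}-\bar w\|+C_1q_{n_1}^\beta\le\delta$. By induction, all later iterates stay within distance $\delta$ of $\bar w$, and the last estimate holds for all $n\ge n_1$. The step lengths are thus summable, $w^n\to\bar w$, and $\|w^n-\bar w\|\le C_1q_n^\beta$. The convergence is strict because $J(w^n)\to J(\bar w)$.

\textbf{Rates.}
Inequality \eqref{eq:kl} reads $q_{n+1}\le q_n-cq_n^{2-2\beta}$ with $c>0$. For $\beta=\frac12$, this is geometric decay. For $\beta<\frac12$, convexity gives $q_{n+1}^{2\beta-1}-q_n^{2\beta-1}\ge(1-2\beta)c$, and hence $q_n\le Cn^{-1/(1-2\beta)}$.
\end{proof}

\section{Failure of the Cyclic Order for \texorpdfstring{$\gamma=0$}{gamma = 0}}\label{sec:example}
The concern raised in \cite{BM} about fixed orders is justified for the usual acceptance test. The following example is in the spirit of \cite{Powell}: long steps with vanishing gain hide a descent direction whenever its patch is visited.

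\begin{proposition}\label{prp:example}
Let $\sigma\le\frac18$. There is an instance that satisfies Assumptions~\ref{ass:basic} and \ref{ass:reg} on which Algorithm~\ref{alg:sweep} with $\gamma=0$ and a cyclic order has no stationary accumulation point.
\end{proposition}
\begin{proof}
Let $\Omega=(0,40)$, $W=\{0,1\}$, and $\Delta_0=1$. For $i=1,\dots,4$, put $c_i=10i-5$ and $D_i=\Omega\cap(c_i-6,c_i+6)$. The patches are visited in this order. For $x\in[-2,2]^4$, let
\[
w[x]\coloneqq\chi_{(5-x_1,\,15+x_2)}+\chi_{(25-x_3,\,35+x_4)}.
\]
Choose $k_i\in C_c^\infty(c_i-3,c_i+3)$ with $k_i=1$ on $[c_i-2,c_i+2]$. Choose $h\in C_c^\infty(\R^4)$ such that
\[
h(x)=x_4^2+(x_1+x_3-1)\big(x_2-\tfrac12x_4^3\big)\qquad\text{on }[-3,3]^4.
\]
Define $F(w)\coloneqq h\big((\int k_i(w-w[0]))_{i=1}^4\big)$, so that $F(w[x])=h(x)$, and take $\alpha>\Gamma$.

Let $x\in[-1,1]^4$. Every feasible function within distance one of $w[x]$ has at least four jumps. An additional jump costs $\alpha$, which exceeds the possible gain in the linear term. Hence a minimizer of \eqref{eq:trp} on $D_i$ only moves the $i$-th jump. If $\partial_ih(x)=0$, then $\pred=0$. Otherwise, $x_i$ changes by $-\Delta\operatorname{sign}\partial_ih(x)$, and $\pred=\Delta|\partial_ih(x)|$.

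Put $b_n\coloneqq n\bmod2$ and $y_n\coloneqq\frac23(-\frac12)^n$. We show by induction that $w^n=w[(b_n,0,b_n,y_n)]$ if this holds for $n=0$. In sweep $n$, the function $h$ is affine in $x_1$ and in $x_3$, with slope $-\frac12y_n^3$. So the full steps on $D_1$ and $D_3$ are accepted, and they change $b_n$ into $1-b_n$. Between these two steps, $\partial_2h=x_1+x_3-1=0$, so nothing happens on $D_2$.

On $D_4$, we have $x_1+x_3-1=\operatorname{sign}y_n$. In the variable $t=x_4\operatorname{sign}y_n$, the function $h$ is $t^2-\frac12t^3$. The current value is $t=\frac23\,2^{-n}$, where the slope lies in $[t,2t]$. For $k<n$, the trial value is at most $-2t$, so $h$ increases and the step is rejected. For $k=n$, the trial value is $-t/2$, and
\[
\ared=\tfrac34t^2-\tfrac9{16}t^3\ge\tfrac38t^2\ge\tfrac18\pred.
\]
This step is accepted, which completes the induction.

The accumulation points are $w[(0,0,0,0)]$ and $w[(1,0,1,0)]$. At both of them $|\partial_2h|=1$, so moving the second jump decreases $J$ to first order.
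\end{proof}

\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{AFM} E. Acerbi, N. Fusco, and M. Morini. Minimality via second variation for a nonlocal isoperimetric problem. \emph{Comm. Math. Phys.} 322, 2013.
\bibitem{ABD} G. Alberti, G. Bouchitt\'e, and G. Dal Maso. The calibration method for the Mumford--Shah functional and free-discontinuity problems. \emph{Calc. Var. Partial Differential Equations} 16, 2003.
\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.
\bibitem{BM} R. Baraldi and P. Manns. Domain decomposition for integer optimal control with total variation regularization. arXiv:2410.15672, 2024.
\bibitem{BMMS} R. Baraldi, P. Manns, L. M\"osezahl, and M. Severitt. Randomization and performance improvement for integer optimal control with total variation regularization. arXiv:2608.10624, 2026.
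\bibitem{BST} J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. \emph{Math. Program.} 146, 2014.
\bibitem{CL} M. Cicalese and G. P. Leonardi. A selection principle for the sharp quantitative isoperimetric inequality. \emph{Arch. Ration. Mech. Anal.} 206, 2012.
\bibitem{FHLS} J. Fischer, S. Hensel, T. Laux, and T. M. Simon. The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions. arXiv:2003.05478, 2020.
\bibitem{GS} L. Grippo and M. Sciandrone. Globally convergent block-coordinate techniques for unconstrained optimization. \emph{Optim. Methods Softw.} 10, 1999.
\bibitem{GJ} M. Gr\"uter and J. Jost. Allard type regularity results for varifolds with free boundaries. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} 13, 1986.
\bibitem{JP} V. Julin and G. Pisante. Minimality via second variation for microphase separation of diblock copolymer melts. \emph{J. Reine Angew. Math.} 729, 2017. Theorem numbers refer to arXiv:1301.7213.
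\bibitem{LN} C.-O. Lee and C. Nam. Primal domain decomposition methods for the total variation minimization, based on dual decomposition. \emph{SIAM J. Sci. Comput.} 39, 2017.
\bibitem{LM} S. Leyffer and P. Manns. Sequential linear integer programming for integer optimal control with total variation regularization. \emph{ESAIM Control Optim. Calc. Var.} 28, 2022.
\bibitem{Lieberman} G. M. Lieberman. \emph{Oblique Derivative Problems for Elliptic Equations}. World Scientific, 2013.
\bibitem{Loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, 1963.
\bibitem{Maggi} F. Maggi. \emph{Sets of Finite Perimeter and Geometric Variational Problems}. Cambridge University Press, 2012.
\bibitem{MS} P. Manns and A. Schiemann. On integer optimal control with total variation regularization on multidimensional domains. \emph{SIAM J. Control Optim.} 61, 2023.
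\bibitem{Powell} M. J. D. Powell. On search directions for minimization algorithms. \emph{Math. Program.} 4, 1973.
\bibitem{Simon} L. Simon. Asymptotics for a class of non-linear evolution equations, with applications to geometric problems. \emph{Ann. of Math.} 118, 1983.
\bibitem{TX} X.-C. Tai and J. Xu. Global and uniform convergence of subspace correction methods for some convex optimization problems. \emph{Math. Comp.} 71, 2002.
\end{thebibliography}

\appendix
\section{Auxiliary Results}
Assumption~\ref{ass:basic} allows the overlap to degenerate at $\partial\Omega$. The following partition of unity covers that case.

\begin{lemma}\label{lem:pou}
There are locally Lipschitz functions $\theta_D:\Omega\to[0,1]$, $D\in\calD$, with $\nabla\theta_D\in L^1$, $\theta_D=0$ on $\Omega\setminus D$, and $\sum_D\theta_D=1$.
\end{lemma}
\begin{proof}
Let $\eta_r$ be the standard mollifier. By the exterior cone condition, there is $c\in(0,1)$ such that $\eta_r*\chi_D\le1-c$ outside $D$ for all patches and all small $r$. The function $h_{D,r}\coloneqq c^{-1}(\eta_r*\chi_D-1+c)_+$ vanishes outside $D$ and equals one at $x$ if $B_r(x)\subset D$. It satisfies $|\nabla h_{D,r}|\le c^{-1}\eta_r*|D\chi_D|$ and tends to $\chi_D$ in $L^1$ as $r\to0$.

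Let $(\phi_k)_{k\ge1}$ be a locally finite smooth partition of unity on $\Omega$ with compact supports. Choose $r_k$ so small that $B_{r_k}(x)$ lies in some patch for every $x\in\operatorname{supp}\phi_k$, and that for all $D$,
\[
\int|\nabla\phi_k||h_{D,r_k}-\chi_D|\dd x+\int\phi_k|\nabla h_{D,r_k}|\dd x\le2^{-k}+c^{-1}\int\phi_k\dd|D\chi_D|.
\]
Put $h_D\coloneqq\sum_k\phi_kh_{D,r_k}$. Since $\sum_k\nabla\phi_k=0$, we obtain $\|\nabla h_D\|\le1+c^{-1}P(D)$. Moreover, $0\le h_D\le1$ and $\sum_Dh_D\ge1$. The functions $\theta_D\coloneqq h_D/\sum_{D'}h_{D'}$ have the required properties.
\end{proof}

\begin{lemma}\label{lem:field}
In the situation of Proposition~\ref{prp:reg}, there is a smooth vector field $X$ near $\bar\Omega$ that is tangent to $\partial\Omega$ and satisfies $X\cdot\bar\nu\ge\frac12$ on $\Sigma$. It is analytic if $\varrho$ is analytic or $\Omega$ is a rectangle.
\end{lemma}
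\begin{proof}
Choose a polynomial field $X_0$ with $|X_0-\bar\nu|\le\frac1{10}$ on $\Sigma$, and set
\[
X\coloneqq X_0-\frac{(X_0\cdot\nabla\varrho)\nabla\varrho}{|\nabla\varrho|^2+R\varrho^2},\qquad R>0.
\]
Then $X\cdot\nabla\varrho=0$ on $\partial\Omega$. By orthogonality, the correction has length at most $\frac15$ on a neighborhood of $\Sigma\cap\partial\Omega$ in $\Sigma$ that does not depend on $R$. On the rest of $\Sigma$, it tends to zero uniformly as $R\to\infty$. For the rectangle $(0,l_1)\times(0,l_2)$, we subtract the two corrections that belong to $\varrho_k=x_k(x_k-l_k)$, $k=1,2$, each of which affects only one component. In both cases, $X\cdot\bar\nu\ge\frac9{10}-\frac25=\frac12$ for large $R$.
\end{proof}

\end{document}
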